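# Task Offloading with Small Server Buffers: A Tight Worst-Case Square-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** The TODG algorithm of Yue et al. assigns devices to channels and edge servers by bipartite matching. This requires every server buffer to hold one slot of traffic from all channels at once. We determine, up to constants, the worst-case cost of removing that requirement. Let each server buffer hold $B$ full-rate transmissions, and compare with policies that may time-share channels within a slot and drop tasks only at devices. We construct a deterministic two-server system in which every ordinary policy loses an $\Omega(1/\sqrt B)$ fraction of the utility. Conversely, for arbitrary exogenous arrivals, channels and service, an online randomized rounding costs each device only an $O(1/\sqrt B)$ fraction of its expected long-run throughput, using $\sqrt B$ extra device buffer. With $h\le B-\sqrt B$ extra units of server buffer and $\max\{h,\sqrt B\}$ of device buffer, the worst-case loss is $\Theta(1/(\sqrt B+h))$. For every $B\ge2$, approximating the best ordinary policy within $1-\gamma/\sqrt B$ is NP-hard, for an absolute constant $\gamma>0$. Finally, in static unit-rate systems with linear utilities whose slopes lie in $[1,R]$, the worst-case loss is $\Theta(\min\{R,\sqrt B\}/B)$, and it is exactly $1/(B+1)$ when $R=1$.

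## 1 Introduction

An edge network may have many radio channels but only modest storage at each server. In every slot, its controller decides which device uses which channel to reach which server. These three choices interact as soon as a server can be offered more work than it can store.

Yue et al. [1] proposed TODG, an online offloading algorithm with worst-case delay guarantees. They observed that their slot problem reduces from three-dimensional to bipartite matching, since each device–channel pair can select its best server independently. The reduction allows all $L$ channels to deliver to one server. Accordingly, with the peak channel rate normalized to one, their model assumes server buffers of size $B\ge L$. When channels are reassigned in every slot, their bound on the utility gap is $C/\epsilon$, where $C\ge L^2$, $\epsilon\le(B-L)/\beta$, and $\beta$ is the largest utility slope. Their bound on server delay is proportional to $B$.

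We ask how far this guarantee can be extended to $B<L$. Our benchmark is time-sharing, in which a slot may be divided among several assignments. This separates the cost of indivisible channels from the cost of random bursts. In our static examples, time-sharing serves every task, so the lower bounds also hold against the optimum with unlimited buffers.

The contributions are as follows.

- **A tight square-root law.** Let $D=\max\{h,\sqrt B\}$. Under exogenous inputs, any time-sharing policy with server buffers $B$ and no server drops can be rounded online. The result uses server buffers $B+h$ and $D$ extra device buffer, and each device loses an expected $O(1/D)$ fraction of its long-run throughput (Theorem 1). For integers $B$ and $h\le B-\sqrt B$, a loss of $\Omega(1/D)$ is unavoidable (Theorem 4).
- **Delay guarantees with small buffers.** Suppose that inputs are i.i.d., arrivals are bounded with positive means, and servers can clear their buffers in one slot. Then a centralized variant of TODG keeps a worst-case delay bound at the same order of loss (Theorem 2).
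- **The effect of unequal utilities.** For static unit-rate systems with linear slopes in $[1,R]$, we find the order of the loss for all integers $B$ and $R$. We also find its leading constant when $R=o(\sqrt B)$ and its exact value when $R=1$ (Theorems 3 and 5).
- **A matching computational limit.** Unless P = NP, the order $1/\sqrt B$ cannot be beaten in polynomial time, even against the best ordinary policy with the same buffers (Theorem 6).

Section 2 reviews earlier work and Section 3 gives the model. Section 4 presents the rounding scheme, which Section 5 analyzes. Section 6 constructs the worst-case instances, and Section 7 concludes.

## 2 Related Work

Neely [2] introduced the virtual queues that underlie the delay guarantees of [1]. Supittayapornpong and Neely [3] study utility with finite buffers in a fixed network. Our concern is a loss bound that is uniform in the network size.

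With unit rates, our slot problem is *bounded color matching* in a bipartite multigraph: the servers are colors, and each may be used $B$ times. For $B=1$, Füredi [4] showed that half of the unweighted fractional optimum is attainable. Stamoulis [5] and Parekh and Pritchard [6] obtain the ratio $1/2$ with weights and general bounds. Kelk and Stamoulis [7] study the instances responsible for this gap, and Mastrolilli and Stamoulis [8] allow the bounds to be violated.

For large $B$, the closest result we know is the rounding of Chekuri, Vondrák and Zenklusen [9]. It gives up a fraction $\eta$ of every marginal, and bounds the probability of a relative excess $\eta$ over a mean $\mu$ by $\exp(-\Omega(\eta^3\mu))$. This leads to a loss of about $B^{-1/3}$. Work on fair and color-balanced matchings [10]–[12] controls the total of each color. Here each device must also keep its own share, and that requirement produces the square root.

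| Work | Buffers below $L$ | Guarantee | Queues over time |
|---|---|---|---|
| Yue et al. [1] | No | Additive gap $C/\epsilon$ | Yes |
| [4]–[6] | Yes | Relative loss $1/2$ | No |
| Chekuri et al. [9] | Yes | Relative loss about $B^{-1/3}$ | No |
| This paper | Yes | Relative loss $\Theta(B^{-1/2})$, tight | Yes |

Our rounding uses three known ideas. The first is rounding one binary digit at a time [13]. The second is breaking long alternating paths [9], [14]. The third is the random walk in a cube of Smirnov and Vershynin [15], who also pass rejected vectors on to further walks. We combine them by cutting rejected paths more finely and passing them to geometrically smaller cubes. This avoids logarithmic factors in the network size and the horizon. Lemma 2 combines a fixed point, a tool used for hypergraph matchings by Aharoni and Haxell [16], with a count of tight constraints in the spirit of [4].

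## 3 System Model

We use the model of [1], treating each virtual machine as a separate server. There are $N$ devices and $L$ channels, and time is slotted.

### 3.1 Transmission Model

A *triple* $e=(n,l,m)$ consists of a device, a channel and a server. Its rate in slot $t$ is $c_e(t)\in[0,1]$, which includes the power limit of the device. Triples of rate zero are omitted. We write $e\ni v$ if $e$ contains the device, channel or server $v$.

A *fractional assignment* is a vector $x\ge0$ with
$$\sum_{e\ni n}x_e\le1\quad\text{for every device }n,\qquad \sum_{e\ni l}x_e\le1\quad\text{for every channel }l.$$
An *assignment* is a 0–1 fractional assignment, which we identify with its set of triples. Under $x$, device $n$ sends $r_n(x)$ and server $m$ receives $A_m(x)$, where
$$r_n(x)=\sum_{e\ni n}c_ex_e,\qquad A_m(x)=\sum_{e\ni m}c_ex_e .$$

A *time-sharing policy* chooses any fractional assignment $x(t)$ in each slot. An *ordinary policy* must choose one whose support is an assignment. Ordinary policies are those of [1], and they may transmit below the full rate.

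### 3.2 Task Buffer Model

Queues start empty, are served first-in-first-out, and evolve by
$$Q_n(t+1)=Q_n(t)-r_n(x(t))-d_n(t)+a_n(t),$$
$$Q_m(t+1)=\max\{Q_m(t)-u_m(t)-d_m(t),0\}+A_m(x(t)).\tag{1}$$
Here $a_n$ denotes arrivals, $u_m$ processing capacity, and $d_n,d_m\ge0$ drops. We require $r_n+d_n\le Q_n$ and place no other limit on drops. The inputs $(a,c,u)$ are observed by the controller. They are *exogenous*: they depend on neither its decisions nor its random choices.

A server buffer of size $B$ means that $Q_m(t)\le B$ at all times. By (1), every decision must then lie in
$$P_B=\{x\text{ a fractional assignment}: A_m(x)\le B\text{ for all }m\}.$$

### 3.3 Task Offloading Problem

Let $\bar r_n(T)$ be the expected amount per slot, over the first $T$ slots, that device $n$ offloads and that is not dropped. The utility of a policy is
$$\liminf_{T\to\infty}\sum_n g_n(\bar r_n(T)),$$
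where each $g_n$ is concave and non-decreasing, has slope at most $\beta$, and satisfies $g_n(0)=0$.

A *static system* has an integer $B\ge1$, constant rates in $\{0,1\}$, arrivals $a_n(t)=1$, service $u_m(t)=B$, and utilities $g_n(r)=\beta_nr$. In such a system, any point of $P_B$ can be repeated forever. With buffers $B$, the best time-sharing utility is therefore
$$U^*=\max_{x\in P_B}\sum_n\beta_nr_n(x).\tag{2}$$
The best ordinary utility, $\mathrm{OPT}$, is the same maximum over points supported on an assignment. Let $\Lambda(B,R)$ be the supremum of $1-\mathrm{OPT}/U^*$ over static systems with $U^*>0$ and all $\beta_n\in[1,R]$.

## 4 Offloading Scheme for Small Server Buffers

### 4.1 Online Rounding

Fix $D\ge770$. Let $\kappa$ be the integer with $64\cdot2^\kappa\le D<128\cdot2^\kappa$, and put $k_j=\kappa+\lfloor j/2\rfloor$.

We work with vectors indexed by the devices and the servers. For $e=(n,l,m)$, let $v_e$ have the entry $c_e(t)$ in coordinates $n$ and $m$, and zero elsewhere. For each $j\ge1$ and $1\le i\le k_j$, the scheme keeps an *account* $Y_{j,i}$ in a cube $K_{j,i}$ of side $2^{i-j+4}$. Each account is drawn uniformly and independently when first needed, and is kept from slot to slot.

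**Algorithm 1: Rounding the fractional assignment $x$ of one slot.**

1. If $x=0$, return it. Otherwise choose the least $J$ with $2^{-J}\le x_e/D$ for all positive $x_e$. Round every entry down to a multiple of $2^{-J}$.
2. For $j=J,J-1,\dots,1$, perform *stage $j$*:
   - Call $e$ *odd* if $2^jx_e$ is odd. At each device and each channel, pair the odd triples, leaving at most one unpaired. The pairings form paths and cycles that alternate between device pairs and channel pairs. Choose signs $\sigma_e=\pm1$ so that partners have opposite signs. Declare all odd triples *open*.
   - For $i=k_j,k_j-1,\dots,0$, perform *round $(j,i)$*:
     - **Cut.** Independently with probability $2^{-i}$, decrease each open $x_e$ by $2^{-j}$ and close $e$.
     - **Move.** A *piece* is a connected component of the open triples under the pairings. For each piece in a fixed order, let $\Delta=2^{-j}\sum_{e\in\text{piece}}\sigma_ev_e$ and draw a fair sign $\chi$. If $Y_{j,i}+\chi\Delta\in K_{j,i}$, *accept* the piece: add $\chi\Delta$ to the account, add $\chi\sigma_e2^{-j}$ to each of its entries $x_e$, and close its triples.
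3. Return the resulting vector $z$.

Round $(j,0)$ cuts every remaining open triple, so it needs no account.

**Lemma 1.** *Let the rates and the fractional assignments $x(0),x(1),\dots$ be fixed in advance and revealed online. Algorithm 1 returns assignments $z(t)$ with*
$$\mathbb E\,z_e(t)\ge(1-769/D)\,x_e(t)\quad\text{for all }e,t.\tag{3}$$
*Moreover, for every outcome, every interval $I$ of slots, and all $n$ and $m$,*
$$\sum_{t\in I}\big(r_n(z(t))-r_n(x(t))\big)\le D,\qquad \sum_{t\in I}\big(A_m(z(t))-A_m(x(t))\big)\le D.\tag{4}$$

*Proof.* **Feasibility.** Suppose stage $j$ starts with a fractional assignment whose entries are multiples of $2^{-j}$. Each odd entry changes once, by $\pm2^{-j}$, and becomes a non-negative multiple of $2^{1-j}$.

Two partners never both increase, because either one of them is cut or they move in the same piece with opposite signs. A device or channel with an unpaired odd triple has a total that is an odd multiple of $2^{-j}$. That total is at most $1-2^{-j}$, so it can absorb one increase. Hence feasibility is preserved, and the output is an assignment.

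**The interval bound.** Truncation and cuts only decrease loads. The accepted moves of one account during $I$ sum to the difference of two points of its cube. Each sum in (4) is therefore at most
$$\sum_{j\ge1}\sum_{i=1}^{k_j}2^{i-j+4}\le2^{\kappa+5}\sum_{j\ge1}2^{-\lceil j/2\rceil}=64\cdot2^\kappa\le D.$$

**The marginals.** Fix a finite horizon. Rounds occur in the same order in every slot. A round uses only its own account, fresh coins, and the results of earlier rounds in the same slot. We may therefore generate the process one round at a time, completing that round in all slots before starting the next.

Condition on all rounds before $(j,i)$ and on all cuts in round $(j,i)$. The sequence of vectors offered to $Y_{j,i}$ is now fixed. Each update is a symmetric Markov kernel on the cube, so the account remains uniform, as in [15]. This has two consequences. By central symmetry, a piece is accepted with either sign with equal probability. By a union bound over coordinates, a piece of $\ell$ triples is rejected with probability at most
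$$\frac{\|\Delta\|_1}{2^{i-j+4}}\le\frac{2\ell\,2^{-j}}{2^{i-j+4}}=\ell\,2^{-i-3}.$$

Now average over the cuts of this round. For a triple $e$ that is open when the round starts, the expected size of its piece, taken as zero if $e$ is cut, is at most
$$1+2\sum_{k\ge1}(1-2^{-i})^k\le2^{i+1}.$$
Thus, whatever happened in earlier rounds, $e$ stays open with probability at most $1/4$. A triple that is odd at stage $j$ is consequently cut in that stage with probability at most
$$\sum_{i=0}^{k_j}4^{-(k_j-i)}2^{-i}\le2^{1-k_j}.$$

Accepted moves have mean zero, and an odd entry is at least $2^{-j}$. So stage $j$ multiplies $\mathbb E\,x_e$ by at least $1-2^{1-k_j}$. Finally,
$$\sum_{j\ge1}2^{1-k_j}=6\cdot2^{-\kappa}<768/D,$$
and the truncation loses a fraction of at most $1/D$. This proves (3). ∎

The bounds in Lemma 1 involve neither the network size nor the length of the interval. We have not optimized the constant. Put $\rho=\max\{0,1-770/\sqrt B\}$.

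**Corollary 1.** *From any $x\in P_B$, one can sample an assignment $z\in P_B$ with $\mathbb E\,z\ge\rho x$, using a number of arithmetic operations polynomial in the input size.*

*Proof.* If $\rho=0$, take $z=0$. Otherwise apply Algorithm 1 to $(1-1/\sqrt B)x$, with $D=\sqrt B$ and fresh accounts. By (4), each load is at most $(B-\sqrt B)+\sqrt B=B$. The marginals follow from (3). ∎

Solving the linear relaxation and applying Corollary 1 gives a randomized $(1-O(1/\sqrt B))$-approximation for weighted bipartite matching with color bounds $B$.

### 4.2 Task Offloading with Delay Guarantees

We place this rounding in the offloading step of TODG. For the devices we use the controller of Neely [2]. Fix $\epsilon,\zeta>0$, and extend each $g_n$ by $g_n(y)=\beta y$ for $y<0$. Each device keeps two virtual queues $Z_n$ and $H_n$, initially zero.

**Algorithm 2: One slot of the controller.**

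1. Choose $y_n\in[-1,1]$ to maximize $\epsilon g_n(y_n)-H_ny_n$.
2. Set $b_n=1$ if $Q_n+Z_n>H_n$, and $b_n=0$ otherwise.
3. Maximize $\sum_n(Q_n+Z_n)r_n(x)$ over $P_B$. Round the solution to $z$ by Corollary 1, and put $s_n=r_n(z)$.
4. Device $n$ sends up to $s_n$ and then drops up to $b_n$ from the head of its queue, as far as its backlog allows.
5. Update $Z_n\leftarrow\max\{Z_n+\zeta-s_n-b_n,0\}$ and $H_n\leftarrow\max\{H_n+y_n+b_n-a_n,0\}$.

Unlike TODG, this controller is centralized, and it always reassigns channels in every slot.

## 5 Performance Analysis

We first show that ordinary policies can follow time-sharing policies without any statistical assumption.

**Theorem 1.** *Let $B\ge1$, $h\ge0$ and $D=\max\{h,\sqrt B\}$. Under arbitrary exogenous inputs, take any online time-sharing policy with server buffers $B$ that drops tasks only at devices. There is an online randomized ordinary policy such that:*

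1. *server backlogs never exceed $B+h$, and servers drop nothing;*
2. *each device backlog exceeds that of the time-sharing policy by at most $D$;*
3. *over any initial interval of slots, each device offloads in expectation at least $1-770/D$ times as much as under time-sharing, less $D$.*

*Proof.* If $D<770$, dropping everything suffices. Otherwise set $\theta=1$ if $h\ge\sqrt B$, and $\theta=1-1/\sqrt B$ if not. Then $\theta\ge1-1/D$ and $\theta B+D\le B+h$.

Simulate the time-sharing policy, with decisions $x(t)$ and queues $Q$, and feed $\theta x(t)$ to Algorithm 1. This sequence is independent of the rounding coins, so Lemma 1 applies conditionally on it. Denote the real queues by $\hat Q$. Device $n$ sends $\min\{\hat Q_n(t),r_n(z(t))\}$. It then drops the least amount that ensures $\hat Q_n(t+1)\le Q_n(t+1)+D$. This gives claim 2.

Without server drops, (1) unrolls to
$$Q_m(t+1)=\max_{0\le t'\le t}\Big(\sum_{i=t'}^tA_m(x(i))-\sum_{i=t'+1}^tu_m(i)\Big).$$
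The real queue obeys the same formula, with inputs at most $A_m(z(i))$. By (4) and $u_m\ge\theta u_m$, we get $\hat Q_m\le\theta Q_m+D\le B+h$. This is claim 1.

Call slot $t$ *short* if $\hat Q_n(t)<r_n(z(t))$. No short slot follows a drop by the real device. Indeed, let $t'<t$ be its last drop before $t$. Then $\hat Q_n(t'+1)=Q_n(t'+1)+D$. Since $Q_n(t)\ge r_n(x(t))$, (4) gives
$$\hat Q_n(t)-r_n(z(t))\ge D+\sum_{i=t'+1}^{t}\big(r_n(x(i))-r_n(z(i))\big)\ge0.$$

By the end of a short slot, the device has therefore sent everything that arrived before that slot. This is at least what time-sharing has sent, and by (4) it is at least the offered service $\sum r_n(z)$ less $D$. After the last short slot of the interval, all offered service is used. Thus at most $D$ offered service is wasted, and (3) gives claim 3. ∎

If $u_m(t)\ge u>0$ in every slot, claim 1 bounds the server delay by $\lceil(B+h)/u\rceil$, regardless of $L$. Theorem 1 does not preserve deadlines at the devices. The next theorem gives an end-to-end bound under additional assumptions.

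**Theorem 2.** *Suppose that the states $(a(t),c(t))$ are i.i.d., that $a_n(t)\le1$ and $\lambda_n=\mathbb E\,a_n(t)\ge\zeta$, and that $u_m(t)\ge B$. Let $\bar U$ be the supremum of the utilities of time-sharing policies with server buffers $B$ and no deadlines. Algorithm 2 respects server buffers $B$ and device buffers $\epsilon\beta+3$. Every task is processed or dropped within $\lceil2(\epsilon\beta+3)/\zeta\rceil+1$ slots, and the utility is at least*
$$\rho\,\bar U-7N/\epsilon .$$

*Proof.* If $H_n>\epsilon\beta$, then $y_n=-1$ and $H_n$ does not grow. Hence $H_n\le\epsilon\beta+2$. If $Q_n$ or $Z_n$ exceeds this value, then $b_n=1$ and that queue does not grow. Hence $Q_n,Z_n\le\epsilon\beta+3$.

Suppose a task is still at its device after $W$ slots. The sum of $s_n+b_n$ over those slots is less than $\epsilon\beta+3$. So $Z_n$ ends above $W\zeta-(\epsilon\beta+3)$, which forces $W<2(\epsilon\beta+3)/\zeta$. A server receives at most $B$ in a slot and processes it in the next.

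Consider any rule that chooses $x\in P_B$ as a function of the current state, with $r_n^*=\mathbb E\,r_n(x)\le\lambda_n$. The supremum of $\sum_ng_n(r_n^*)$ over these rules is at least $\bar U$. To see this, average a policy's decisions over time, conditionally on the state, and use the convexity of $P_B$.

Let $\Phi=\frac12\sum_n(Q_n^2+Z_n^2+H_n^2)$. Squaring the updates gives
$$\Phi(t+1)-\Phi(t)\le7N+\sum_n\big[Q_n(a_n-s_n-b_n)+Z_n(\zeta-s_n-b_n)+H_n(y_n+b_n-a_n)\big].$$
Subtract $\epsilon\sum_ng_n(y_n)$ from both sides and condition on the queues. By step 3,
$$\mathbb E\sum_n(Q_n+Z_n)s_n\ge\rho\sum_n(Q_n+Z_n)r_n^*.$$
Steps 1 and 2 minimize the terms involving $y_n$ and $b_n\in[0,1]$. The bound therefore remains valid after substituting $s_n=y_n=\rho r_n^*$ and $b_n=\lambda_n-\rho r_n^*$ on the right. Each expected bracket becomes $Z_n(\zeta-\lambda_n)\le0$. Since $g_n(\rho r)\ge\rho g_n(r)$, summing over $T$ slots yields
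$$\frac1T\sum_{t<T}\sum_n\mathbb E\,g_n(y_n(t))\ge\rho\sum_ng_n(r_n^*)-\frac{7N}\epsilon .$$
Device $n$ offloads at least $\sum_{t<T}y_n(t)-H_n(T)-Q_n(T)$. Jensen's inequality and the queue bounds complete the proof. ∎

A smaller loss is possible when devices have comparable utilities. The following lemma is the main step. Write $w(x)=\sum_ew_ex_e$.

**Lemma 2.** *Fix the rates of one slot and positive values $w_e$. There exist an assignment $z\in P_B$, a set $S$ of servers, and a triple $f_m\ni m$ for each $m\in S$, such that $A_m(z)+c_{f_m}>B$ for $m\in S$ and*
$$\max_{x\in P_B}w(x)\le w(z)+\sum_{m\in S}w_{f_m}.\tag{5}$$

*Proof.* We may assume that the $w_e$ are linearly independent over the countable field generated by the rates. Such vectors are dense, there are finitely many choices of $(z,S,f)$, and (5) is a closed condition on $w$.

**A fixed point.** Choose $B'>B$ so that no set of triples has total rate in $(B,B']$. Call devices, channels and servers *nodes*. Give each node a price $p_v\in[0,W]$, where $W>\max_ew_e/c_e$. Give each triple a level $\alpha_e\in[0,3]$. For $i=1,2,3$, let
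$$\phi_i(\alpha)=\min\{1,\max\{0,\alpha-i+1\}\}.$$
For $e=(n,l,m)$ and for each node, define
$$X_e=w_e-p_n-p_l-c_ep_m,\qquad X_l=\sum_{e\ni l}\phi_1(\alpha_e)-\tfrac32,$$
$$X_m=\sum_{e\ni m}c_e\phi_2(\alpha_e)-B',\qquad X_n=\sum_{e\ni n}\phi_3(\alpha_e)-\tfrac12 .$$
As its level rises, a triple claims first its channel, then its server, and last its device.

Consider the map that adds $X_e$ to $\alpha_e$ and $X_v$ to $p_v$, and clips each coordinate to its interval. By Brouwer's theorem it has a fixed point. There, a positive coordinate has $X\ge0$, and a coordinate below its upper limit has $X\le0$.

If $p_v=W$, then $X_v\ge0$, so some $e\ni v$ has $\alpha_e>0$. But then $X_e\ge0$, contrary to the choice of $W$. Hence $X_v\le0$ for all nodes, with equality when $p_v>0$. In particular $\alpha_e\le5/2$ for all $e$. Thus $X_e\le0$ for all triples, with equality when $\alpha_e>0$.

**Counting.** Call a node *priced* if $p_v>0$, and a triple *active* if $\alpha_e>0$. The numbers $3/2$ and $1/2$ are not integers, and $B'$ is not a sum of rates. So the equality $X_v=0$ implies that:

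- a priced channel has a triple with level in $(0,1)$;
- a priced server has a triple with level in $(1,2)$;
- a priced device has a triple with level in $(2,3)$.

Choose one such *witness* for each priced node. The witnesses are distinct. On the other hand, the value of every active triple lies in the span of the positive prices. By linear independence, there are at most as many active triples as priced nodes. Therefore every active triple is a witness.

**The assignment.** Let $z$ consist of the witnesses of devices. Let $S$ be the set of priced servers, and let $F=\{f_m:m\in S\}$ be their witnesses. The triples of $z$ have distinct devices. They have distinct channels because $X_l\le0$.

From $X_m\le0$ we get $A_m(z)\le B'$, and hence $A_m(z)\le B$. For $m\in S$, the equality $X_m=0$ gives $A_m(z)+c_{f_m}>B$. A priced channel has only one triple with level in $(0,1)$. To reach $3/2$, it must also carry a triple of $z\cup F$. Thus, for every $x\in P_B$,
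$$w(x)\le\sum_np_n+\sum_lp_l+B\sum_mp_m\le\sum_{e=(n,l,m)\in z\cup F}(p_n+p_l+c_ep_m)=\sum_{e\in z\cup F}w_e .$$
This is (5). ∎

**Theorem 3.** *Consider one slot, with an integer $B\ge1$ and slopes $\beta_n\in[1,R]$. If all rates are in $\{0,1\}$, some assignment in $P_B$ attains at least a fraction $B/(B+R)$ of the maximum in (2). For rates in $[0,1]$, the same holds with $(B-1)/(B-1+R)$.*

*Proof.* Apply Lemma 2 with $w_e=\beta_nc_e$. The last term in (5) is at most $R|S|$. With unit rates, each server in $S$ receives exactly $B$, so $w(z)\ge B|S|$. With general rates, each receives more than $B-1$, so $w(z)\ge(B-1)|S|$. Substitution into (5) gives both claims. ∎

Theorem 3 is an existence result. Its proof does not supply a polynomial-time algorithm.

## 6 Performance Evaluation on Worst-Case Instances

We now show that the preceding bounds are tight. All instances are built from two components.

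A *private device* of a server has slope 1 and its own channel, on which it reaches only that server.

A *ring* of size $\ell\ge2$ has its own devices and channels, both indexed by $\mathbb Z_\ell$. Device $i$ has a *left* triple on channel $i$ and a *right* triple on channel $i+1$, both of rate one. We specify their servers in each construction. The ring of size two is the familiar bad example for $B=1$ [7].

**Lemma 3.** *In any assignment, either some device of a ring is unassigned, or all its devices go left, or all go right.*

*Proof.* If device $i$ goes right, device $i+1$ cannot go left. When all devices are assigned, the set going right is therefore closed under $i\mapsto i+1$. ∎

**The square-root lower bound.** A ring of valuable devices forces a choice between silencing one of them and displacing many cheap ones.

**Theorem 4.** *Let $B\ge1$ and $0\le h\le B-\sqrt B$ be integers. There is a static system with two servers and $N=L=2B$ in which time-sharing with buffers $B$ serves every task. In this system, every ordinary policy with server buffers $B+h$ has utility at most*
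$$\Big(1-\frac1{2h+6\sqrt B}\Big)U^*.$$
*This holds even for randomized policies with unlimited device buffers and no deadlines.*

*Proof.* Put $R=\lfloor\sqrt B\rfloor$ and $k=R+h\le B$. Take one ring of $2k$ devices with slope $R$. Its left triples lead to the first server and its right triples to the second. Give each server $B-k$ private devices.

Put $x_e=1/2$ on the ring and $x_e=1$ on the private triples. This serves every device fully and loads each server with $B$. Hence $U^*=2kR+2(B-k)$.

Consider any slot of an ordinary policy. No device can send more than one unit. If a ring device is unassigned, the value sent is at most $U^*-R$. Otherwise, by Lemma 3, there are $B+k$ devices that depend on the same server. It can receive at most $B+h$, so at least $k-h=R$ units are not sent. Again the value is at most $U^*-R$.

Finally, $R\ge\sqrt B/2$ gives $U^*/R\le2k+2B/R\le2h+6\sqrt B$. ∎

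In this range, Theorems 1 and 4 place the worst-case loss between $1/(8D)$ and $770/D$. Since the utility is a weighted sum, some individual device loses at least a fraction $1/(8D)$ as well. Once the buffers reach $L=2B$, as assumed in [1], alternating between left and right serves every task in the example.

*Remark.* The lower bound does not rely on fast servers. Give the servers any constant rate $u>0$. In each slot, switch all links on together with probability $\pi$, independently over time. A time-sharing policy that uses only those on-slots preceded by $\lceil B/u\rceil$ off-slots earns $\pi(1-\pi)^{\lceil B/u\rceil}U^*$. An ordinary policy earns at most $\pi(U^*-R)$. As $\pi\to0$, the same ratio results.

**Impact of the utility slopes.** Joining many rings at a common server shows that nearly every server can be made to pay the loss allowed by Lemma 2.

**Theorem 5.** *For all integers $B,R\ge1$,*
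$$\Lambda(B,1)=\frac1{B+1},\qquad \frac RB\Big(1-\frac{3R}{\sqrt B}\Big)\le\Lambda(B,R)\le\frac R{B+R},$$
*and*
$$\frac{\min\{R,\sqrt B\}}{8B}\le\Lambda(B,R)\le\frac{770\min\{R,\sqrt B\}}B .$$

*Proof.* The upper bounds follow from Theorem 3 and Corollary 1. For the last lower bound, use the system of Theorem 4 with $h=0$ and with $R'=\min\{R,\lfloor\sqrt B\rfloor\}$ in place of $R$. Its loss is at least $R'/(2R'^2+2B)\ge R'/(4B)$, and $R'\ge\min\{R,\sqrt B\}/2$.

For the other lower bounds, take a central server and $q=\lfloor B/R\rfloor$ leaf servers. Each leaf has a ring of $\ell$ devices with slope $R$, whose left triples lead to the leaf and whose right triples lead to the center. Each leaf also has $B-\ell+R$ private devices, and the center has $B-qR$.

Let $p=R/\ell$. If every ring device goes right for a share $p$ of the slot, all devices can be served and every load is $B$. Thus
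$$U^*=qV+B-qR,\qquad\text{where }V=\ell R+B-\ell+R.$$

For $R=1$, choose $\ell=B+1$. There are no private devices, and $U^*=B(B+1)$. By Lemma 3, each ring sends at most $B$. So $\mathrm{OPT}\le B^2$, and the loss is at least $1/(B+1)$.

For general $R$, we may assume $R<\sqrt B/3$. Choose $\ell=\lceil\sqrt B\rceil$, so that $3R\le\ell\le2\sqrt B$. Charge $p$ for every unit sent to the center. The value of a ring and its leaf's private devices, net of this charge, is at most $V-R$ in each case of Lemma 3:

- An unassigned ring device loses $R$.
- If all go left, then $B+R$ devices compete for room $B$, and at least $R$ is lost.
- If all go right, each ring device nets at most $R-p$, and at least $p\ell=R$ is lost.

The total charge is at most $pB$. Therefore
$$\mathrm{OPT}\le q(V-R)+(1-p)(B-qR)+pB=U^*-qR(1-p).$$
Since $U^*\le q(V+R)\le q(B+\ell R)$, the loss is at least
$$\frac{R(1-R/\ell)}{B+\ell R}\ge\frac RB\Big(1-\frac{3R}{\sqrt B}\Big).\qquad∎$$

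The loss thus grows linearly with the spread of the slopes until $R$ is of order $\sqrt B$, and then saturates.

**Computational cost.** The same order of loss limits efficient algorithms, even when they are compared only with ordinary policies. We use the following result of Berman and Karpinski [17]: for some constant $\gamma_0>0$, it is NP-hard to estimate the maximum cut of a cubic graph with $q$ edges to within $\gamma_0q$.

**Theorem 6.** *There is a constant $\gamma>0$ such that, for every fixed integer $B\ge2$, it is NP-hard to approximate $\mathrm{OPT}$ in static systems within the factor $1-\gamma/\sqrt B$.*

*Proof.* Put $k=\lfloor\sqrt B\rfloor$, so that $2k\le B$. Take a cubic graph with $q$ edges and maximum cut $\mu$. For each edge, create a left and a right server, each with $B-k$ private devices. For each vertex, create a ring of $3k$ devices with slope $3k$. Associate $k$ of them with each incident edge, and let their left and right triples lead to that edge's left and right servers. The sum of all slopes is
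$$V=q\big(6k^2+2(B-k)\big)\le8Bq.$$

We claim that $\mathrm{OPT}=V-k(q-\mu)$. Given a maximum cut, send the rings of one side left and the others right. Both servers of a cut edge receive exactly $B$. For an uncut edge, silence $k$ private devices at the overloaded server. This attains the claimed value.

Conversely, consider any ordinary decision. Call a ring *broken* if it has an unassigned device. Each broken ring loses at least $3k$. Every other ring has a side, by Lemma 3. An edge joining two unbroken rings on the same side loses at least $k$, because $B+k$ devices depend on one server. These losses concern disjoint sets of devices. Placing the broken rings on arbitrary sides creates at most three further uncut edges per ring. The total loss is therefore at least $k(q-\mu)$.

An approximation within $1-\gamma/\sqrt B$ thus determines $\mu$ to within $8Bq\gamma/(k\sqrt B)\le16\gamma q$. Taking $\gamma=\gamma_0/16$ completes the proof. ∎

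## 7 Conclusion

The assumption in [1] that server buffers grow with the number of channels can be removed. Against time-sharing without server drops, the worst-case price is a $\Theta(1/\sqrt B)$ fraction of the utility. Online randomized rounding attains this order with $\sqrt B$ extra device buffer, and both a two-server example and an NP-hardness reduction match it. In static systems with equal slopes, the price is exactly $1/(B+1)$.

Several questions remain. We have not determined the leading constant of the square-root law, or the optimal loss when $h$ is much larger than $B$. We do not know whether the ratio in Theorem 3 can be reached in polynomial time. It would also be useful to implement the rounding with little communication between servers.
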